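# Online Data Collection with Sequential Queries: Attaining the Efficiency Bound over All Policies and Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Moment Selection, an agent with a limited budget queries several data sources to estimate a parameter identified by moment conditions. Gupta, Lipton and Childers showed that online policies can match the asymptotic MSE of GMM under the best fixed allocation. We prove a zero-regret theorem against a stronger oracle, which routes each unit through a sequence of queries according to what that unit has revealed so far. The moment conditions may be conditional, overidentifying, and shared across sources, and the target may take values in a Hilbert space. Our policy solves a logarithmic number of convex programs. It does not need the optimal design to be unique or smooth, or even to exist. A matching local asymptotic minimax bound shows that no policy and estimator can do better. With $K$ equally priced sources and the same moment conditions, the resulting MSE can be $K$ times smaller than that of the best fixed allocation.

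## 1 Introduction

A study that draws on several data sources must divide its budget among them, and the best division depends on quantities that are unknown at the start. Gupta, Lipton and Childers (2024), henceforth GLC, formalize this problem as *Online Moment Selection* (OMS). Their main results (Theorems 1–3, and Propositions 6–7 for unequal costs) show that two online policies have zero asymptotic regret. The benchmark is the generalized method of moments (GMM) under the best fixed allocation, which is assumed to be unique.

That benchmark chooses a source before seeing anything about the unit being measured. In practice, a clinic can read a cheap test before ordering an expensive one, and a survey can choose each question from the earlier answers. GLC leave such contextual selection open, along with multivariate or nonparametric targets and conditional moment restrictions. Their lower bound (Proposition 4) also covers only GMM, under policies whose allocation converges.

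In this paper, we strengthen their theorem in each of these directions. We arrange the queries in a tree whose leaves are the data sources, so that the original problem is a tree of depth one (Section 3). We define an oracle variance $V^*$ by optimizing jointly over the routing rule and the estimating equation. No policy and estimator has local asymptotic minimax risk below $V^*$, even if it can set units aside and return to them later (Theorem 1). The value $V^*$ never exceeds the benchmark of GLC, and it can be smaller by a factor exponential in the depth of the tree (Proposition 2).

We then give a policy that attains $V^*$, uniformly over local perturbations of the data distribution (Section 4, Theorem 2). For scalar targets, it also yields asymptotically exact confidence intervals (Theorem 3).

The main difficulty is that, under overidentification, the efficient estimating equation changes with the routing rule, and neither need have a closed form. We describe both the routing probabilities and the control variates as flows on the tree, which makes the joint problem convex. Its empirical version gives the policy, and its dual gives the least favorable submodel.

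## 2 Related Work

OMS was introduced by Gupta et al. (2021) and extended to nuisance parameters by GLC. Cowen-Breen et al. (2026) give minimax allocations for mean estimation when subsets of variables are bought in fixed numbers and the covariance is known.

Several works make one decision per unit after observing covariates. Hahn et al. (2011), Kato et al. (2020) and Li and Owen (2023) learn variance-minimizing treatment probabilities, and Kluger and Bates (2026) study adaptive two-phase sampling. The closest lower bound is due to Armstrong (2022). For treatment effects and related means, he exhibits one submodel that is least favorable for all assignment rules, including under cost constraints. We follow that strategy. Li and Simchi-Levi (2026) give bounds and attaining designs for smooth vector-valued estimands when the outcome distributions are unrestricted. Both papers work from an explicit efficient influence function, which is generally unavailable in our setting.

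Optimal designs with several decisions per unit are known for policy evaluation (Mukherjee et al., 2022; Li et al., 2023), longitudinal trials (Zhang and van der Laan, 2026), and front-door estimation (Mareis and Drton, 2026). To our knowledge, no earlier result gives the optimal risk and an attaining policy for general moment restrictions across sequentially selected sources.

We use several established ideas. Our routing variables are the realization plans of extensive-form games (von Stengel, 1996). Our control variates are the augmentation terms of Robins et al. (1994), chosen by minimizing an empirical variance as in Rubin and van der Laan (2008). Approximating conditional restrictions by growing sets of instruments goes back to Chamberlain (1987). Proposition 1 is an infinite-dimensional form of the duality of Elfving (1952).

## 3 Online Moment Selection on a Query Tree

### 3.1 Setup

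Fix a finite tree with root $o$ and leaves $k\in[K]$, where the root is not a leaf. The parent of $v$ is $v^-$. Each node has an observation $O_v$ in a standard Borel space, consisting of $O_{v^-}$ and possibly some new variables. We call $O_o$ the *context*. An *instance* $P=(P_v)$ is a family of laws for the $O_v$ in which $P_{v^-}$ is the marginal of $P_v$.

Opening a new unit reveals $O_o\sim P_o$. Moving it from $v$ to a child $w$ reveals $O_w\sim P_w(\cdot\mid O_v)$, independently of other units. A unit that ends at leaf $k$ has known total cost $c_k>0$. The option to stop measuring is a leaf that reveals nothing new.

A *policy* may randomize, keep many units open, and advance them in any order. It must take every opened unit to a leaf and spend at most the budget $B$.

**Notation.** For a family $y=(y_k(O_k))_{k\in[K]}$, write
$$P[y]=\sum_k \mathbb E_{P_k}y_k .$$
Products and ratios of families are taken leaf by leaf. The symbol $|\cdot|$ denotes the Euclidean, Hilbert or Hilbert–Schmidt norm, and $\nabla$ is the derivative in $\theta$. Omitted parameter arguments equal the true values $(\theta^*,\eta^*)$. All functions and selections are measurable. We set $L=\lfloor\log B\rfloor$.

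**Constructing the moment conditions.** For $i\in[M]$ and $k\in[K]$, we are given a real function $\psi_{ik}(O_k;\theta,\eta)$. We are also given a conditioning variable $W_{ik}$, which is a function of $O_k$ with values in a standard Borel space $\mathcal W_i$. Here $\theta\in\Theta\subset\mathbb R^D$, and $\eta$ is a nuisance parameter.

Let $\mathbb H$ be a real separable Hilbert space. An *instrument* $a=(a_i)$ consists of bounded functions on the spaces $\mathcal W_i$, with values in $\mathbb R$ or $\mathbb H$. Put $\psi^a_k=\sum_i a_i(W_{ik})\psi_{ik}$ and $|a|_\infty=\max_i\sup|a_i|$. The model and the target are
$$P[\psi^a(\theta^*,\eta^*)]=0\ \text{ for all real instruments }a,\qquad \beta^*=P[g(\theta^*,\eta^*)], \tag{1}$$
where the $g_k(O_k;\theta,\eta)\in\mathbb H$ are known functions. Constant $W_{ik}$ give unconditional moments.

**Assumption 1 (Regularity).** $\Theta$ is compact and $\theta^*$ is an interior point. Each $F_k=(g_k,\psi_{1k},\dots,\psi_{Mk})$ is differentiable in $\theta$, and $(F_k,\nabla F_k)$ is Lipschitz in $\theta$ with constant $H_k(O_k;\eta)$. Moreover,
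$$\sup_{k,\theta,\eta}\mathbb E_{P_k}\big(|F_k|^4+|\nabla F_k|^2+H_k^2\big)<\infty .$$

**Assumption 2 (Identification).** If $P[\psi^a(\theta,\eta^*)]=0$ for all real $a$, then $\theta=\theta^*$. The row vectors $G(a)=P[\nabla\psi^a]$, for real $a$, span $\mathbb R^D$.

Assumption 2 concerns all the sources together. Those used by the oracle need not identify all of $\theta^*$.

Some refinements use a further condition. Write $\psi_k=(\psi_{ik})_{i\le M}$. We call $P$ *nondegenerate* if all $W_{ik}$ equal one function $W$ of the context (possibly constant), the bounds of Assumption 1 at $\eta^*$ hold uniformly conditional on $W$, and for some $\lambda>0$,
$$\Gamma(W):=\sum_k\mathbb E\big[\operatorname{Cov}(\psi_k\mid O_{k^-})\mid W\big]\succeq\lambda I .$$

**Routing the units.** A *flow* $z=(z_v)$ takes values in $\mathbb R$ or $\mathbb H$. It consists of a constant $z_o$ and bounded functions $z_v(O_{v^-})$ for $v\ne o$, with
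$$\sum_{w:\,w^-=v}z_w=z_v\quad\text{at every internal node }v .$$
Summing up the tree gives $P[z]=z_o$ for every instance.

A *plan* $p$ is a nonnegative real flow with $p_o=1$. It moves a unit from $v$ to its child $w$ with probability $p_w/p_v$. The final pair $(k,O_k)$ then has law $p_k\,dP_k$, and the expected cost is $c(p)=\sum_kc_k\mathbb E_{P_k}p_k$. A plan is *positive* if it is bounded away from zero. The *uniform plan* has $p_k=1/K$ at every leaf.

**Estimating the target parameter.** A *design* $\xi=(p,a,z)$ consists of a positive plan, an $\mathbb H$-valued instrument, and an $\mathbb H$-valued flow. Let $y=g+\psi^a+z$. A unit that is routed by $p$ and ends at $k$ receives the score
$$\Phi^\xi(\theta,\eta)=y_k(\theta,\eta)/p_k-z_o .$$
The mean of this score is $P[(g+\psi^a)(\theta,\eta)]$, which equals $\beta^*$ at the true parameters. Define
$$S(\xi)=P[\,|y|^2/p\,],\qquad J(a)=P[\nabla g+\nabla\psi^a].$$
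The variance of the score is at most $S(\xi)$. If $J(a)=0$, an error in $\theta$ has no first-order effect on its mean.

**Estimating the nuisance parameters.** We measure the error of a nuisance value $\eta$ by
$$\epsilon(\eta)=\max_k\sup_\theta\big\|(F_k,\nabla F_k)(\theta,\eta)-(F_k,\nabla F_k)(\theta,\eta^*)\big\|_{L^2(P_k)} .$$
For real $a$, let $\sigma(a,\eta)^2=\inf_zP[(\psi^a(\theta^*,\eta)+z)^2]$, where $z$ ranges over real flows. We measure the bias of $\eta$ by
$$r(\eta)=\big|P[g(\theta^*,\eta)]-\beta^*\big|+\sup\big\{|P[\psi^a(\theta^*,\eta)]|:\ |a|_\infty\le L,\ \sigma(a,\eta)\le1\big\}.$$
Our policy uses estimates $\hat\eta_0,\dots,\hat\eta_L$, each computed from data collected before it is used.

**Assumption 3 (Nuisance estimation).** $\max_j\epsilon(\hat\eta_j)=o_p(1)$ and $L^{-1}\sum_{j=0}^Lr(\hat\eta_j)=o_p(B^{-1/2})$.

Under (1), this holds automatically when there is no nuisance parameter. Remark 1 relates it to the usual conditions.

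### 3.2 Examples

**Example 1 (The setting of GLC).** Take a tree of depth one with a constant context. Use one unconditional restriction for each pair of a moment and a source that supplies it. Let $g_1=f_{\rm tar}(\theta)$, and let the other $g_k$ vanish. The instance is nondegenerate when each source's moments have a nonsingular covariance matrix.

**Example 2 (Contextual two-sample IV).** The context is an instrumental variable $Z$. After seeing it, the agent buys either the outcome $Y$ or the treatment $X$. Take $\psi_{11}=Y$, $\psi_{12}=-\theta X$ and $W_{11}=W_{12}=Z$. Then (1) says that $\mathbb E[Y\mid Z]=\theta^*\mathbb E[X\mid Z]$, with no model for the first stage.

**Example 3 (Sequential tests).** Nodes are ordered lists of the tests performed so far. Suppose that leaves $k$ and $k'$ both record a set of variables. The restriction with $\psi_{ik}=1$, $\psi_{ik'}=-1$ and those variables as $W_{ik},W_{ik'}$ says that their laws agree. The target may be a distribution function, with $g_1=\mathbf 1\{Y\le\cdot\}\in L^2[0,1]$. If no parameter $\theta$ is needed, take $D=0$.

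### 3.3 The Oracle, the Lower Bound, and Regret

**Definition 1 (Oracle variance and regret).** The oracle variance is
$$V^*=\inf\{c(p)S(\xi):\ \xi=(p,a,z)\text{ is a design with }J(a)=0\}.$$
The asymptotic regret of a policy and an estimator $\hat\beta$ is
$$R_\infty=\lim_{A\to\infty}\limsup_{B\to\infty}\mathbb E\min\{B|\hat\beta-\beta^*|^2,A\}-V^* .$$

Assumptions 1 and 2 make $V^*$ finite. When $\sqrt B(\hat\beta-\beta^*)$ has a limit law, the first term of $R_\infty$ is the asymptotic MSE used by GLC.

**Definition 2 (Local sequence).** A local sequence consists of instances $Q_B$ and parameters $\theta_B$ such that $Q_B\to P$ in total variation at every node, $\theta_B\to\theta^*$, and the moment bound of Assumption 1 holds under $Q_B$ uniformly in $B$. Its target is $\beta_B=Q_B[g(\theta_B,\eta^*)]$. Along such a sequence, $\epsilon$, $\sigma$ and $r$ are defined with $(Q_B,\theta_B,\beta_B)$ in place of $(P,\theta^*,\beta^*)$.

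The next result supplies the least favorable direction. It is proved in Appendix A.

**Proposition 1 (Duality).** *Suppose that Assumptions 1 and 2 hold. There are $h_v\in L^2(P_v;\mathbb H)$ and a linear map $\tau:\mathbb R^D\to\mathbb H$ such that:*

*(i) $\mathbb Eh_o=0$, and $\mathbb E[h_v\mid O_{v^-}]=h_{v^-}$ for $v\neq o$;*

*(ii) $P[p|h|^2]\le c(p)$ for every plan $p$;*

*(iii) $P[\langle g+\psi^a+z,h\rangle]+\langle J(a),\tau\rangle=\sqrt{V^*}$ for all $\mathbb H$-valued instruments $a$ and flows $z$.*

Here $h$ is a score and $\tau$ is the accompanying change in $\theta$. Part (ii) says that no routing rule earns more than one unit of Fisher information per unit of cost. This leads to the lower bound, proved in Appendix B.

**Theorem 1 (Lower bound).** *Suppose that Assumptions 1 and 2 hold, and let $\gamma>0$. There are constants $m,R,A$ and families $(Q_{B,t},\theta_{B,t})$, indexed by $t\in[-R,R]^m$, with the following properties.*

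*(a) Every choice $t=t_B$ gives a local sequence with $r(\eta^*)=o(B^{-1/2})$. If $P$ is nondegenerate, every member of the family satisfies the moment restrictions exactly.*

*(b) Every sequence of policies and estimators, even one that knows $P$ and $\eta^*$, satisfies*
$$\liminf_{B\to\infty}\ \sup_t\ \mathbb E_{Q_{B,t}}\min\{B|\hat\beta-\beta_{B,t}|^2,A\}\ \ge\ V^*-\gamma .$$

To compare the two oracles, let $V_{\rm GMM}(\kappa)$ be the asymptotic GMM variance under the fixed allocation $\kappa$. The benchmark of GLC is $V_{\rm fix}=\inf_\kappa(\kappa^\top c)V_{\rm GMM}(\kappa)$.

**Proposition 2 (Comparison with fixed allocations).**

*(a) In Example 1, $V^*\le V_{\rm fix}$. Equality holds if $P$ is nondegenerate and each moment is supplied by one source. Revealing shared variables before the source is chosen, or adding valid restrictions, cannot increase $V^*$.*

*(b) For every $d\ge1$, there is an instance with $K=2^d$ sources of unit cost such that $V_{\rm fix}=K$ and $V^*=1$, for the same moment conditions.*

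*Proof.* (a) The GMM influence function under $\kappa$ is a linear combination of the selected moments, with coefficients $b_i$, whose expected derivative is $-\nabla f_{\rm tar}$. Give the pair $(i,k)$ the instrument $\kappa_kb_i$, and let $z$ cancel $g$. Then $J(a)=0$. Along the plans $p_k=(1-\gamma)\kappa_k+\gamma/K$ with $\gamma\downarrow0$, the objective tends to $(\kappa^\top c)V_{\rm GMM}(\kappa)$.

Under the conditions for equality, the Gauss–Markov theorem shows that the minimum of $S$ at a positive plan $\kappa$ is $V_{\rm GMM}(\kappa)$. The last claim holds because these changes enlarge the set of designs.

(b) Take the complete binary tree with leaves $k\in\{0,1\}^d$. Let $X$ be uniform on $\{0,1\}^d$, and let $U$ be an independent random sign. A node at depth $i<d$ reveals the first $i+1$ bits of $X$. Leaf $k$ also reveals $Y_k=U\mathbf 1\{X=k\}$. The moments are $Y_k-\theta_k$ and the target is $\sum_k\theta_k$.

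The constraint $J(a)=0$ forces every instrument to equal 1. Since $\mathbb E[Y_k\mid X]=0$, the best flow is $z=0$. Hence $S=K^{-1}\sum_k1/q_k$, where $q_k$ is the probability of reaching leaf $k$ when $X=k$. A fixed allocation has $\sum_kq_k=1$, so its best value is $K$. Following the revealed bits makes every $q_k$ arbitrarily close to 1, so $V^*=1$. ∎

With equal costs, the choice of plan alone cannot gain more than a factor $K$. Indeed, replacing any plan by the uniform plan multiplies $S$ by at most $K$.

## 4 Online Data Collection

### 4.1 OMS via Explore-then-Design (OMS-ETD)

For each observation space and each $\mathcal W_i$, fix nested finite partitions that generate its Borel sets. We require at most $\ell$ cells at level $\ell$, and we require the partition for $O_v$ to refine that for $O_{v^-}$. These can be obtained from any generating sequences by refining down the tree and repeating levels.

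Let $a^{(1)},a^{(2)},\dots$ list the real instruments in which one coordinate is the indicator of a cell and the others vanish. Let $\mathcal C_L$ be the set of designs that are constant on the cells of level $L$ and satisfy
$$p_k\ge1/L,\qquad |a|_\infty\le L,\qquad |z_v|\le L .$$

An *exploration step* sends $n=\lfloor B^{2/3}\rfloor$ new units to each leaf. We write $\hat P[\cdot]$ for the sum over leaves of the resulting sample means. The policy is as follows.

1. **Warm-up.** Send $\lfloor B/(L\sum_kc_k)\rfloor$ units to each leaf and fit $\hat\eta_0$. Run an exploration step and compute
$$\tilde\theta\in\arg\min_{\theta\in\Theta}\sum_{l\le L}2^{-l}\,\hat P\big[\psi^{a^{(l)}}(\theta,\hat\eta_0)\big]^2 .$$
2. **For rounds $j=1,\dots,L$:**
   - *Explore.* Fit $\hat\eta_j$ on past data and run a new exploration step. Let $\hat c,\hat S,\hat J$ be the resulting sample versions of $c,S,J$ at $(\tilde\theta,\hat\eta_j)$.
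   - *Design.* Let $\hat\xi_j=(\hat p_j,\hat a_j,\hat z_j)$ solve
   $$\hat v_j=\min\{\hat c(p)\hat S(\xi):\ \xi\in\mathcal C_L,\ \hat J(a)=0\}. \tag{2}$$
   If (2) is infeasible, use the uniform plan with $a=z=0$, and let $\hat v_j$ be its objective value.
   - *Commit.* Route $N_j=\lfloor(1-2/L)B/(L\,\hat c(\hat p_j))\rfloor$ new units by $\hat p_j$. Let $\hat\beta_j$ be the mean of their scores $\Phi^{\hat\xi_j}(\tilde\theta,\hat\eta_j)$.
3. **Output** $\hat\beta=L^{-1}\sum_j\hat\beta_j$ and $\hat V=L^{-1}\sum_j\hat v_j$.

If opening a unit could overrun the budget, the policy stops and outputs zeros.

Program (2) is convex in $(x,a,z)$, where $x=p/\hat c(p)$, because its objective is $\hat P[|y|^2/x]$. Projecting $a$ and $z$ onto the span of the observed values of $g$ and its partial derivatives preserves the constraints and does not increase the objective. The program is therefore finite-dimensional, and it has a minimizer whenever it is feasible.

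### 4.2 Regret and Inference

The proofs for this section are in Appendices C and D.

**Theorem 2 (ETD regret).** *Suppose that Assumptions 1 and 2 hold. Along every local sequence that satisfies Assumption 3, and for every $A>0$, OMS-ETD satisfies*
$$\limsup_{B\to\infty}\ \mathbb E_{Q_B}\min\{B|\hat\beta-\beta_B|^2,A\}\le V^* .$$
*In particular, $R_\infty\le0$ whenever Assumption 3 holds at $P$.*

With $\hat\eta_j=\eta^*$, this applies to every sequence drawn from the families of Theorem 1, and hence uniformly over each family. Thus $V^*$ is the exact local asymptotic minimax risk.

**Theorem 3 (Asymptotic inference).** *Suppose that Assumptions 1–3 hold at $P$, that $\mathbb H=\mathbb R$, and that $V^*>0$. Suppose also that either (i) the moments are unconditional and $P$ is nondegenerate, or (ii) $L\max_j\epsilon(\hat\eta_j)=o_p(1)$. Then*
$$\sqrt B(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,V^*),\qquad \hat V\xrightarrow{p}V^*,\qquad R_\infty=0 .$$

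**Remark 1 (Checking Assumption 3).** Define $r_0$ like $r$, but with the supremum over all real $a$ with $|a|_\infty\le1$. For Neyman-orthogonal moments, this is the usual second-order remainder.

We always have $r\le Lr_0$. It therefore suffices to have a learner with $\epsilon=o_p(1)$ and $r_0=O_p(N^{-1/2-\gamma})$, for some $\gamma>0$, when trained on $N$ i.i.d. samples per source. Such a learner can be trained once, on the warm-up data.

In case (i) of Theorem 3, no slack in the rate is needed. When $\epsilon(\eta)$ is small,
$$\sigma(a,\eta)^2\ge\sum_k\mathbb E\operatorname{Var}\big(\psi_k^a(\theta^*,\eta)\mid O_{k^-}\big)\ge\lambda|a|^2/2,$$
so $r\le Cr_0$. At least $t_j\asymp(j+1)B/L$ units are available for fitting $\hat\eta_j$, and $L^{-1}\sum_jt_j^{-1/2}=O(B^{-1/2})$. Assumption 3 thus follows from consistency uniformly over the rounds, together with $\mathbb Er_0=o(t^{-1/2})$ after $t$ units.

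**Remark 2 (Comparison of hypotheses).** In Example 1, these last two conditions correspond to the strong consistency in Theorem 3 of GLC and to the remainder bound used in their proof of normality. Their Property 1 gives our moment and Lipschitz bounds for $\psi$. We additionally take $\nabla f_{\rm tar}$ to be Lipschitz, and we state the interior-point and rank conditions explicitly. We drop their assumptions that the optimal allocation is unique and that the limiting allocation identifies all of $\theta^*$.

## 5 Conclusion

Online data collection can match the best sequential query rule combined with the best estimator. The optimal risk is the value of one convex problem, which covers contextual selection, conditional moment restrictions, and vector- or function-valued targets.

The results have several limitations. They are first-order statements and give no rate for the regret. Function-valued targets must have the form (1), which excludes targets that cannot be estimated at rate $\sqrt B$. The lower bound is relative to the listed restrictions, so any further structural knowledge must be added to that list. Without nondegeneracy, its alternatives satisfy the restrictions only up to $o(B^{-1/2})$, the same tolerance that the upper bound allows. Finally, the tuning of OMS-ETD was chosen for the analysis, and its finite-sample performance remains to be studied.

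## Appendix A. Proof of duality (Proposition 1)

If $V^*=0$, take $h=0$ and $\tau=0$. Suppose that $V^*>0$.

**Separation.** On $\mathcal Y=\bigoplus_kL^2(P_k;\mathbb H)$, define
$$N(y)^2=\inf_{p\text{ positive}}c(p)P[|y|^2/p]=\inf_xP[|y|^2/x].$$
Here $x=p/c(p)$ ranges over the convex set of real flows that are bounded away from zero, nonnegative, and satisfy $c(x)=1$. The integrand is jointly convex, so $N^2$ is convex. Since also $N(sy)=|s|N(y)$, the function $N$ is a seminorm. The uniform plan shows that $N(y)\le C\|y\|_{\mathcal Y}$.

The set $\{g+\psi^a+z:J(a)=0\}$ equals $y^\circ+\mathcal Y_0$ for some $y^\circ$, where
$$\mathcal Y_0=\{\psi^a+z:\ P[\nabla\psi^a]=0\}$$
is a linear space. The infimum of $N$ on $y^\circ+\mathcal Y_0$ is $\sqrt{V^*}>0$. Hence the functional $sy^\circ+y_0\mapsto s\sqrt{V^*}$, for $y_0\in\mathcal Y_0$, is well defined and dominated by $N$. The Hahn–Banach and Riesz theorems give $h\in\mathcal Y$ such that
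$$P[\langle y,h\rangle]\le N(y)\ \text{ on }\mathcal Y,\qquad P[\langle y^\circ,h\rangle]=\sqrt{V^*},\qquad h\perp\mathcal Y_0 .$$

**Part (i).** Let $k,k'$ be leaves below an internal node $v$, and let $\phi(O_v)\in\mathbb H$ be bounded. Sending $\phi$ along the path from $v$ to $k$, and $-\phi$ along the path from $v$ to $k'$, defines a flow. Every flow belongs to $\mathcal Y_0$, so $\mathbb E\langle\phi,h_k\rangle=\mathbb E\langle\phi,h_{k'}\rangle$.

Thus $h_v:=\mathbb E[h_k\mid O_v]$ does not depend on the leaf $k$ below $v$. The tower property gives the conditional identity in (i). A constant flow from the root to one leaf gives $\mathbb Eh_o=0$.

**Part (ii).** For a positive plan, take $y=ph$. Then
$$P[p|h|^2]\le N(ph)\le\big(c(p)P[p|h|^2]\big)^{1/2},$$
which is the claim. Mixing with the uniform plan and taking a limit extends it to all plans.

**Part (iii).** By Assumption 2, there are real instruments $u_1,\dots,u_D$ with $G(u_l)=e_l^\top$, where $(e_l)$ is the standard basis. Set $\tau e_l=-P[\psi^{u_l}h]$.

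For any $\mathbb H$-valued $a$, the instrument $a'=a-\sum_l(P[\nabla\psi^a]e_l)u_l$ satisfies $P[\nabla\psi^{a'}]=0$. Hence $h\perp\psi^{a'}$, which reads
$$P[\langle\psi^a,h\rangle]+\langle P[\nabla\psi^a],\tau\rangle=0. \tag{3}$$
The left side of (iii) therefore does not depend on $(a,z)$. It equals $\sqrt{V^*}$ when $J(a)=0$. ∎

We will also use the converse of the argument for (i): *every square-integrable family satisfying (i) is orthogonal to every real flow*. Indeed, $\sum_{w^-=v}\mathbb E[z_wh_w]=\mathbb E[z_vh_v]$ at each internal node, and $\mathbb E[z_oh_o]=0$.

## Appendix B. Proof of the lower bound (Theorem 1)

Take an orthonormal basis of $\mathbb H$, and write $g^s$, $h^s$ and $\tau^s\in\mathbb R^D$ for the coordinates of $g$, $h$ and $\tau$. Proposition 1(iii) with $a=z=0$ shows that
$$\nu_m:=\sum_{s\le m}\big(P[g^sh^s]+P[\nabla g^s]\tau^s\big)\to\sqrt{V^*}\qquad\text{as }m\uparrow\dim\mathbb H .$$
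Fix $m$ and $R$ such that $\nu_m^2/(1+m\pi^2/R^2)\ge V^*-\gamma$.

For the rest of this appendix, $h$ denotes $(h^1,\dots,h^m)^\top$, and $T$ is the matrix with columns $\tau^1,\dots,\tau^m$. Parts (i) and (ii) of Proposition 1 still hold. By (3),
$$P[\psi^ah^\top]+G(a)T=0\quad\text{for all real }a. \tag{4}$$
All limits below are uniform in $t\in[-R,R]^m$.

**Step 1: The family.** Consider the increments $h_v-h_{v^-}$, with $h_{o^-}=0$. Set each increment to zero where its norm exceeds $B^{1/8}$. Then subtract its conditional mean given $O_{v^-}$, or its mean at the root. Summing these increments along paths gives a family $h^B$ that satisfies (i), with $|h^B_v|\le CB^{1/8}$ and $h^B_v\to h_v$ in $L^2$. Put
$$\rho_v(t)=1+t^\top h^B_v/\sqrt B,\qquad dQ_{t,v}=\rho_v(t)\,dP_v,\qquad\theta_t=\theta^*+Tt/\sqrt B .$$
For large $B$, these are instances with $1/2\le\rho_v\le2$, and they form local sequences.

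Let $a$ be real with $|a|_\infty\le L$, and let $z$ be a real flow. A Taylor expansion, followed by (4) and orthogonality to flows, gives
$$\begin{aligned}Q_t[\psi^a(\theta_t)]&=B^{-1/2}\big(G(a)Tt+P[\psi^a(\theta_t)\,t^\top h^B]\big)+O(L/B)\\&=B^{-1/2}P\big[(\psi^a(\theta_t)+z)\,t^\top(h^B-h)\big]+O(L/B).\end{aligned}$$
Apply Cauchy–Schwarz, use $\rho\ge1/2$, and take the infimum over $z$. This yields
$$r(\eta^*)\le CB^{-1/2}\|h^B-h\|_{L^2}+O(L/B)=o(B^{-1/2}).$$

**Step 2: Exact restrictions.** Suppose that $P$ is nondegenerate. Let $\Psi_k=\psi_k-\mathbb E[\psi_k\mid O_{k^-}]$. Let $\zeta_k$ be $\Psi_k\mathbf 1\{|\Psi_k|\le R'\}$ minus its conditional mean given $O_{k^-}$. Define
$$\Lambda(\theta,W)=\sum_k\mathbb E[\psi_k(\theta)\zeta_k^\top\mid W],\qquad \Delta(t,W)=\sum_k\mathbb E[\rho_k(t)\psi_k(\theta_t)\mid W].$$
The conditional fourth-moment bound gives $|\Lambda(\theta^*,W)-\Gamma(W)|\le C/R'^2$. Fix $R'$ large. Then $\Lambda^{-1}$ and $\nabla\Lambda$ are bounded, uniformly in $W$ and in $\theta$ near $\theta^*$.

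Since $\Delta(0,W)=0$, we have $|\Delta|\le CB^{-3/8}$. Conditional Cauchy–Schwarz gives
$$\sqrt B\,\nabla_t\Delta\ \to\ \sum_k\mathbb E[\psi_kh_k^\top+\nabla\psi_k\,T\mid W]\quad\text{in }L^2,$$
and this limit vanishes by (4).

At each leaf, replace $\rho_k$ by $\rho_k-\zeta_k^\top\Lambda(\theta_t,W)^{-1}\Delta(t,W)$. The laws at internal nodes do not change, because $\mathbb E[\zeta_k\mid O_{k^-}]=0$. The conditional moment becomes $\Delta-\Lambda\Lambda^{-1}\Delta=0$. This completes (a).

With or without this correction, $\rho(0)=1$, and $\rho$ is continuously differentiable in $t$ with bounded gradient for each $B$. Moreover,
$$\sup|\rho_v(t)-1|\to0,\qquad\sqrt B\,\nabla_t\rho_v(t)\to h_v\ \text{ in }L^2(P_v). \tag{5}$$

**Step 3: Information under an arbitrary policy.** Let unit $i$ end at leaf $k_i$. The likelihood ratio of the collected data, relative to $P$, is $\prod_i\rho_{k_i}(t)$, with each factor evaluated on its own unit.

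Put $s_v=\nabla_t\rho_v/\rho_v$ and $s_{o^-}=0$. Under $Q_t$, we have $\mathbb E_ts_o=0$ and $\mathbb E_t[s_v\mid O_{v^-}]=s_{v^-}$. The score is therefore a martingale in the agent's steps, whose number is bounded. Its Fisher information satisfies
$$\operatorname{tr}I(t)=\sum_i\mathbb E_t\sum_{v\text{ visited by }i}|s_v-s_{v^-}|^2 .$$

Generate each unit's observations at all nodes in advance, with the branches conditionally independent. Fix $i$, and condition on the agent's random seed and on all observations of the other units. This determines whether unit $i$ is opened. If it is, its route follows some $\{0,1\}$-valued plan $p$.

By orthogonality of increments, the conditional expectation of the inner sum is $Q_t[p|s|^2]$. By (5) and Proposition 1(ii), uniformly in $p$,
$$B\,Q_t[p|s|^2]=P[p|h|^2]+o(1)\le\sum_kc_k\mathbb E_{Q_{t,k}}p_k+o(1).$$
The last sum is the conditional expected cost of unit $i$. There are at most $B/\min_kc_k$ units, and their total cost is at most $B$. Hence $\operatorname{tr}I(t)\le1+o(1)$.

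**Step 4: The van Trees inequality.** Let $\varphi(t)$ be the first $m$ coordinates of $\sqrt B(\beta_{B,t}-\beta^*)$. By (5) and Assumption 1, its gradient is uniformly bounded and $\operatorname{div}\varphi\to\nu_m$. Since $\varphi(0)=0$, its range lies in a ball of some fixed radius $R_1$.

Let $\delta$ be the projection onto that ball of the first $m$ coordinates of $\sqrt B(\hat\beta-\beta^*)$. With $A=4R_1^2$,
$$\min\{B|\hat\beta-\beta_{B,t}|^2,A\}\ge|\delta-\varphi(t)|^2 .$$

Give $t$ the prior density $\prod_sR^{-1}\cos^2(\pi t_s/(2R))$, whose Fisher information has trace $m\pi^2/R^2$. Let $\mathcal S$ be the gradient in $t$ of the log joint density of $t$ and the data. Integration by parts gives $\mathbb E\langle\delta-\varphi,\mathcal S\rangle=\mathbb E\operatorname{div}\varphi$. Cauchy–Schwarz then gives the van Trees inequality (Gill and Levit, 1995):
$$\mathbb E|\delta-\varphi(t)|^2\ge\frac{(\mathbb E\operatorname{div}\varphi)^2}{\mathbb E\operatorname{tr}I(t)+m\pi^2/R^2}\ge V^*-\gamma-o(1).$$
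The supremum over $t$ is at least this average, which proves (b). ∎

## Appendix C. Proofs for OMS-ETD (Theorem 2)

We analyze the policy without its budget stop, and show below that the stop occurs with vanishing probability. Write $Q=Q_B$ and $\delta_B=B^{-3/10}$. Constants $C$ do not depend on $B$ or $j$. An instrument or design is *simple* if it is constant on the cells of some level.

We repeatedly use the following consequence of Cauchy–Schwarz and convergence in total variation. If a fixed family $f$ has uniformly bounded second moments under $P$ and $Q_B$, then $Q_B[f]\to P[f]$.

**Lemma 1 (Approximation).** *(a) Assumption 2 remains true when $a$ ranges only over the list $a^{(l)}$. In particular, there are simple real instruments $u_l$ with $G(u_l)=e_l^\top$.*

*(b) For every $\gamma>0$, some simple design $\xi^\circ$ satisfies $J(a^\circ)=0$ and $c(p^\circ)S(\xi^\circ)<V^*+\gamma$.*

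*Proof.* Replace each $a_i$ by its level-$\ell$ cell averages under the equal mixture of the laws of $W_{i1},\dots,W_{iK}$, using zero on null cells. By martingale convergence, these averages converge boundedly and almost surely under each $P_k$. Hence the moments and their derivatives converge. Every simple real instrument is a linear combination of the $a^{(l)}$, and subspaces of $\mathbb R^D$ are closed. This proves (a).

For (b), start from a design with $J(a)=0$ and objective below $V^*+\gamma$. Approximate $a$ as above. For the plan, replace each transition probability $p_w/p_v$ by its cell average under $P_v$, using uniform transitions on null cells, and multiply along paths. This gives simple plans with a common positive lower bound.

For the flow, keep $z_o$ and work down from the root. At each internal node, take cell averages for all children but one, and define the last child by the flow equation.

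All three approximations converge boundedly and almost surely. Hence the objective converges and $J(a)\to0$. Finally, replace $a$ by $a-\sum_l(J(a)e_l)u_l$. This restores $J(a)=0$ and changes the objective by a vanishing amount. ∎

**Lemma 2 (Preliminary estimate).** $|\tilde\theta-\theta_B|=O_p(n^{-1/2})$.

*Proof.* By Lemma 1, finitely many $G(a^{(l)})$ span $\mathbb R^D$. The corresponding population moments have no common zero near $\theta^*$ other than $\theta^*$. By compactness, finitely many more exclude the rest of $\Theta$. Let $f(\theta)$ collect these finitely many moments at $(P,\eta^*)$, and let $\hat f(\theta)$ be their sample versions at $\hat\eta_0$.

Conditional Chebyshev bounds, $\epsilon(\hat\eta_0)=o_p(1)$ and $Q\to P$ give $(\hat f,\nabla\hat f)\to(f,\nabla f)$ in probability at each $\theta$. The Lipschitz bounds make this uniform on $\Theta$.

We have $\sigma(a^{(l)},\eta)\le C$ for all $l$ and $\eta$. So, given $\hat\eta_0$, the warm-up criterion at $\theta_B$ has mean at most $C(n^{-1}+r(\hat\eta_0)^2)$. Assumption 3 gives $r(\hat\eta_0)=o_p(LB^{-1/2})=o_p(n^{-1/2})$. Since $\tilde\theta$ minimizes the criterion, both $\hat f(\tilde\theta)$ and $\hat f(\theta_B)$ are $O_p(n^{-1/2})$.

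Uniform convergence now gives $\tilde\theta\to\theta^*$ in probability. Therefore
$$\hat f(\tilde\theta)-\hat f(\theta_B)=\big(\nabla f(\theta^*)+o_p(1)\big)(\tilde\theta-\theta_B).$$
The claim follows because $\nabla f(\theta^*)$ has full column rank. ∎

Let $c_Q,S_j,J_j$ be the population versions of $c,S,J$ under $(Q,\tilde\theta,\hat\eta_j)$.

**Lemma 3 (Uniform deviations).** *With probability tending to one, in every round $j$,*
$$\sup_{\xi\in\mathcal C_L}\big(|\hat c-c_Q|+|\hat S-S_j|+|\hat J-J_j|\big)\le\delta_B. \tag{6}$$

*Proof.* Condition on the data preceding the exploration step. At leaf $k$, the partitions for $O_{k^-},W_{1k},\dots,W_{Mk}$ generate at most $L^{M+1}$ cells. On each cell, $p_k$, $z_k$ and all $a_i(W_{ik})$ are constant.

After expanding the square, each of the three quantities is a linear function of the means of cell indicators multiplied by
$$1,\quad g_k,\quad\psi_{ik},\quad|g_k|^2,\quad\psi_{ik}g_k,\quad\psi_{ik}\psi_{i'k},\quad\nabla g_k,\quad\nabla\psi_{ik}.$$
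The coefficients have norm at most $CL^3$. These variables take values in Hilbert spaces and have bounded second moments, so each sample mean has expected error at most $Cn^{-1/2}$.

The supremum in (6) thus has expectation at most $CL^{M+4}n^{-1/2}$. By Markov's inequality and a union bound over rounds, the failure probability is at most $CL^{M+5}B^{-1/30}\to0$. ∎

**Lemma 4 (Value of the program).** *For every $\gamma>0$, with probability tending to one, all $L$ programs are feasible and $\max_j\hat v_j\le V^*+\gamma$.*

*Proof.* Take $\xi^\circ$ and $u_l$ from Lemma 1. In round $j$, let $\hat G$ have rows $\hat P[\nabla\psi^{u_l}(\tilde\theta,\hat\eta_j)]$. Lemmas 2 and 3, Assumption 3 and $Q\to P$ give $\hat G\to I$ and $\hat J(a^\circ)\to0$ in probability, uniformly in $j$. Define
$$a_j^\circ=a^\circ-\sum_l\big(\hat J(a^\circ)\hat G^{-1}e_l\big)u_l .$$
Then $\hat J(a_j^\circ)=0$ and $\max_j|a_j^\circ-a^\circ|_\infty=o_p(1)$. With probability tending to one, $(p^\circ,a_j^\circ,z^\circ)$ is therefore feasible in every round.

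The plan $p^\circ$ is fixed and positive. Replacing $(a_j^\circ,\tilde\theta,\hat\eta_j)$ by $(a^\circ,\theta^*,\eta^*)$ thus changes $\sqrt{S_j}$ by at most
$$C\big(|a_j^\circ-a^\circ|_\infty+|\tilde\theta-\theta^*|+\epsilon(\hat\eta_j)\big).$$
Together with (6) and $Q\to P$, this shows that the objective of this feasible design tends to $c(p^\circ)S(\xi^\circ)<V^*+\gamma$, uniformly in $j$. ∎

**Proof of Theorem 2.** Fix $\gamma\in(0,1)$. Let $E_j$ be the event that $|\tilde\theta-\theta_B|\le\delta_B$, that (6) holds in round $j$, and that the program in round $j$ is feasible with $\hat v_j\le V^*+\gamma$. This event is determined before the commit step of round $j$. By Lemmas 2–4, $\Pr(\bigcap_jE_j)\to1$.

Every plan satisfies $c_Q(p)\ge\min_kc_k$ and $\hat c(p)\le\sum_kc_k$. Hence, on $E_j$,
$$S_j(\hat\xi_j)\le C,\qquad\hat c(\hat p_j)S_j(\hat\xi_j)\le V^*+\gamma+C\delta_B,\qquad|J_j(\hat a_j)|\le\delta_B. \tag{7}$$

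*Budget.* The warm-up costs at most $B/L$, excluding its exploration step. All exploration steps together cost $O(Ln)=o(B/L)$. On $\bigcap_jE_j$, the conditional expected costs of the commit steps sum to at most $(1-2/L)(1+C\delta_B)B$.

There are always at most $CBL$ committed units, because $\hat c(\hat p_j)\ge\min_kc_k/L$. Their realized cost therefore differs from the sum of the conditional expectations by $O_p(\sqrt{BL})$. The total cost is at most $B-B/L+o_p(B/L)$, so the budget stop occurs with vanishing probability.

*Bias.* The conditional mean of $\hat\beta_j$ is $\mu_j=Q[(g+\psi^{\hat a_j})(\tilde\theta,\hat\eta_j)]$. On $E_j$, a Taylor expansion at $\tilde\theta$ and (7) give
$$\big|\mu_j-Q[(g+\psi^{\hat a_j})(\theta_B,\hat\eta_j)]\big|\le CL\delta_B^2 .$$

For a unit vector $e\in\mathbb H$, the real instrument $\langle e,\hat a_j\rangle$ is bounded by $L$. Use the flow $\langle e,\hat z_j\rangle$ in the definition of $\sigma$. Since plans are bounded by 1, the triangle inequality gives
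$$\sigma(\langle e,\hat a_j\rangle,\hat\eta_j)\le S_j(\hat\xi_j)^{1/2}+Q[|g(\tilde\theta,\hat\eta_j)|^2]^{1/2}+CL\delta_B\le C. \tag{8}$$
Rescale this instrument by $1/\max(1,C)$, apply the definition of $r$, and take the supremum over $e$. We obtain
$$|\mu_j-\beta_B|\le Cr(\hat\eta_j)+CL\delta_B^2 .$$
Since $L\delta_B^2=o(B^{-1/2})$, Assumption 3 gives $L^{-1}\sum_j\mu_j-\beta_B=o_p(B^{-1/2})$.

*Variance.* It follows that
$$\sqrt B(\hat\beta-\beta_B)=Z_B+o_p(1),\qquad Z_B=\frac{\sqrt B}{L}\sum_{j=1}^L\mathbf 1_{E_j}(\hat\beta_j-\mu_j). \tag{9}$$
The summands are martingale differences, and $1/N_j=(1+o(1))L\hat c(\hat p_j)/B$ uniformly. By (7),
$$\mathbb E|Z_B|^2\le\frac B{L^2}\sum_j\mathbb E\Big[\mathbf 1_{E_j}\frac{S_j(\hat\xi_j)}{N_j}\Big]\le V^*+\gamma+o(1).$$
The map $x\mapsto\min\{|x|^2,A\}$ is bounded and Lipschitz. By (9), the limit superior in the theorem is at most $V^*+\gamma$. Let $\gamma\downarrow0$. ∎

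## Appendix D. Proof of asymptotic inference (Theorem 3)

Here $Q=P$ and $\theta_B=\theta^*$. All $o_p(1)$ terms are uniform in $j$. We first check that
$$(1+|\hat a_j|_\infty)\big(\epsilon(\hat\eta_j)+\delta_B\big)=o_p(1). \tag{10}$$
In case (ii), this follows from $|\hat a_j|_\infty\le L$. In case (i), (8) and the lower bound on $\sigma$ in Remark 1 give $\max_j|\hat a_j|_\infty=O_p(1)$.

Let $s_j^2$ be the conditional variance of one score in round $j$. Write $(p,a,z)=\hat\xi_j$ and $y=(g+\psi^a)(\tilde\theta,\hat\eta_j)+z$. Then
$$s_j^2=P\big[(y-(\mu_j+z_o)p)^2/p\big].$$
Take $h$ and $\tau$ from Proposition 1. By Cauchy–Schwarz, part (ii), and the orthogonality of $h$ to the flow $p$,
$$\sqrt{c(p)}\,s_j\ge P\big[(y-(\mu_j+z_o)p)h\big]=P[yh].$$
By (10), replacing $(\tilde\theta,\hat\eta_j)$ by $(\theta^*,\eta^*)$ changes $P[yh]$ by $o_p(1)$. By (7) and (10), $J(a)=o_p(1)$. Part (iii) therefore gives $P[yh]=\sqrt{V^*}+o_p(1)$.

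In the other direction, (6), (7) and Lemma 4 give
$$c(p)s_j^2\le c(p)S_j(\hat\xi_j)=\hat v_j+o_p(1)\le V^*+o_p(1).$$
Thus $c(\hat p_j)s_j^2$ and $\hat v_j$ both tend to $V^*$, uniformly in $j$. In particular, $\hat V\to V^*$ in probability.

Now write $Z_B$ in (9) as a martingale sum over individual committed units. Its conditional variances sum to
$$\frac B{L^2}\sum_j\mathbf 1_{E_j}\frac{s_j^2}{N_j}\xrightarrow{p}V^* .$$
Each score has conditional fourth moment at most $CL^8$, and $N_j\ge B/(CL)$. The conditional fourth moments of the increments therefore sum to at most
$$\sum_j\frac{CB^2L^8}{L^4N_j^3}=O(L^8/B)\to0 .$$

A martingale difference array whose conditional variances sum to a constant $V$ in the limit, and whose conditional fourth moments have a vanishing sum, converges in law to $\mathcal N(0,V)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Hence $Z_B\to\mathcal N(0,V^*)$ in distribution. Equation (9) gives the same limit for $\sqrt B(\hat\beta-\beta^*)$, and so $R_\infty=0$. ∎
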